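# Three Observations per Change: Sharp Limits and Optimal Delays for Dynamic High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic subspace learning describes the dependence among functional data channels by regression coefficients that jump over time. When many channels change at different times, every stationary segment is too short to be fitted. This paper determines how frequent the changes may be, and how long one must wait to recover the coefficients. We consider $p$ Gaussian regressors, a fixed number of samples per time point (one suffices), and dense coefficients that start from known values and are redrawn at independent random times. For continuously distributed values there is a sharp threshold at three observations per change, with no factor of $\log p$. Above it, a polynomial-time online procedure estimates the whole coefficient vector with squared error $p^{\epsilon}$, for any $\epsilon>0$. Below it, every estimator has error of order $p$. For finitely many values the threshold is two. We also find the exact error exponent as a function of the delay. With $\Delta>3$ observations per change, the optimal error is $p^{3/\Delta+o(1)}$ until the delay reaches $p^{3/\Delta}$. It then drops discontinuously, and equals $p^{(1-\alpha)/(\Delta-3)+o(1)}$ at delay $p^\alpha$ for $3/\Delta<\alpha\le1$.

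# 1 Introduction

Multivariate functional data are often analyzed by regressing each channel on the others. Zhang, Yan, Lee and Shi (2018) let the coefficients of this self-expressive regression jump over time, in order to describe events such as the on-off operations of a manufacturing process. In their examples, a few changes affect many channels at once. In a large system the components switch at different times, and the system as a whole is never stationary for long.

As a concrete example, suppose that one channel depends on $p$ sensors and that a single reading is taken at each time point. About once in four readings, one of the $p$ coefficients jumps to a new value. A stationary segment then has four observations and $p$ unknowns. Even identifying which coefficient jumped would take order $\log p$ observations from that segment, so the backlog of unidentified changes might be expected to grow until all information is lost.

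We show that it does not. The best real-time estimate of the coefficient vector has squared error about $p^{3/4}$. Waiting slightly longer than $p^{3/4}$ readings reduces the error to about $p^{1/4}$, and waiting $p$ readings reduces it to $p^{o(1)}$. If the jumps instead occur once in $2.9$ readings, no method can improve on the trivial error of order $p$.

The number three can be explained by counting. A change carries $\log p$ nats for the identity of the coordinate, and $\frac12\log p$ nats for its new value at the required precision $p^{-1/2}$. An observation of a dense regression carries at most about $\frac12\log p$ nats. The difficulty is to show that an efficient procedure can use all of this capacity.

Section 2 discusses earlier work. Section 3 gives the model and the main theorems, Section 4 describes the procedure, and Section 5 concludes. The proofs are in the Appendices.

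# 2 Literature Review

Fused penalties for dynamic dependence structures were analyzed by Kolar and Xing (2012) and Zhang et al. (2018), and Xu et al. (2020) developed an online version of dynamic subspace learning. The consistency theorem of Zhang et al. (2018) lets the number of samples per time point diverge. For high-dimensional regression with $s$-sparse coefficients, Wang et al. (2021) localize changes when the segments contain at least order $s\log p$ observations. Gao and Wang (2022) allow dense coefficients with sparse changes, using more than $p$ observations around a change. Arpino et al. (2025) analyze approximate message passing (AMP) for a fixed number of change points and a sample size proportional to $p$. However, none of these results covers segments of bounded length.

Dynamic compressed sensing treats slowly changing signals directly; see Vaswani and Zhan (2016). The closest algorithm is that of Ziniel and Schniter (2013), who combine AMP with independent Markov priors on the coordinates for filtering and smoothing. They give no recovery threshold. In static sparse regression, Reeves, Xu and Zadik (2019) found a sharp information threshold, and Gamarnik and Zadik (2022) gave evidence that efficient methods need order $\log p$ observations per nonzero coefficient.

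Our proofs borrow several ideas. Spatial coupling closes computational gaps through a specially designed code or sensing matrix (Kudekar et al. 2011; Krzakala et al. 2012; Donoho et al. 2013). We adapt its device of shifting a stalled profile (see also Yedla et al. 2014) to an i.i.d. design. We use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011), with orthogonalized iterates as in Montanari and Wu (2022). Existing finite-sample theories of AMP (Rush and Venkataramanan 2018; Li and Wei 2024) do not cover our setting. We instead control errors by a change of measure on a few coordinates, in the spirit of propagation of chaos (Lacker 2018). A cost of $\frac32\log n$ per change point also appears in the modified BIC of Zhang and Siegmund (2007).

This paper makes two contributions. First, it finds the exact number of observations needed per change and attains it in polynomial time. Second, it finds the optimal error exponent as a function of the delay, including a discontinuity. To our knowledge, no previous result shows that a bounded number of observations per change suffices.

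# 3 Dynamic Regression with Frequent Changes

## 3.1 Modeling Asynchronous Changes

We study the regression of one channel on $p$ others. At time $t=1,2,\ldots$ we observe

$$Y_i(t)=\mathbf X_i(t)^\top\mathbf b(t)+\sigma\epsilon_i(t),\qquad i=1,\ldots,N. \tag{1}$$

The parameters $N\ge1$, $\sigma>0$, and $\rho>0$ and $\mu$ below are fixed as $p\to\infty$.

**Assumption 1 (Design).** *The vectors $\mathbf X_i(t)\sim N(\mathbf 0,\mathbf I_p)$ and the errors $\epsilon_i(t)\sim N(0,1)$ are independent of each other and of the coefficients.*

**Assumption 2 (Dynamics).** *The $p$ coefficient paths are independent, with $b_j(0)\sim\mu$. At each time, $b_j$ is refreshed with probability $\rho/p$, meaning that it is redrawn from $\mu$. Otherwise it keeps its value. The rate $\rho$, the law $\mu$ and the vector $\mathbf b(0)$ are known.*

**Assumption 3 (Values).** *The law $\mu$ is supported on $[-1,1]$ and is not a point mass. It consists of finitely many atoms and a part with bounded density and total mass $\nu\in[0,1]$.*

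## 3.2 Information Load and Delay

Let $\chi=1-\sum_x\mu(\{x\})^2$ be the probability that a refresh changes the value. Define the location load, the value load and the total load by

$$r_1=2\chi\rho/N,\qquad r_2=\nu\rho/N,\qquad r=r_1+r_2 .$$

There are $N/(\chi\rho)$ observations per change on average. Thus $r<1$ exactly when this number exceeds $2+\nu/\chi$.

| Law of the values | Critical number of observations per change |
|---|---|
| Bounded density | $3$ |
| Finitely many values | $2$ |
| Zero with probability $1-\nu$, otherwise a bounded density | $2+1/(2-\nu)$ |

Let $R(t,\Lambda)$ be the smallest value of $\mathrm E\|\hat{\mathbf b}-\mathbf b(t)\|^2$ over all estimators that use $\mathbf b(0)$ and the data through time $t+\Lambda$. For $r<1$, put

$$\mathcal E(\alpha)=\begin{cases}r,&0\le\alpha<r,\\[2pt] r_2(1-\alpha)_+/(1-r),&\alpha>r.\end{cases}$$

An event is *negligible* if its probability is at most $e^{-c\log^2p}$ for some $c>0$ and all large $p$.

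## 3.3 Theoretical Properties

**Theorem 1.** *Suppose Assumptions 1–3 hold and $r<1$. Fix $\epsilon>0$, $\alpha>r$ and $K>1$. For sufficiently small $\delta$, the online procedure of Section 4 runs in polynomial time and has the following property outside a negligible event. For all $0\le t\le T\le p^K$, its estimate of $\mathbf b(t)$ at time $T$ satisfies*

$$\|\hat{\mathbf b}(t|T)-\mathbf b(t)\|^2\le p^{r+\epsilon},$$

*and*

$$\|\hat{\mathbf b}(t|T)-\mathbf b(t)\|^2\le p^{\mathcal E(\alpha)+\epsilon}\quad\text{whenever }T-t\ge\lfloor p^\alpha\rfloor .$$

The proof is in Appendix 1. Running time counts arithmetic operations, draws from $\mu$ and $N(0,1)$, and evaluations of $\int x^se^{zx-gx^2/2}\mu(dx)$ for $s=0,1$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $p\log p\le t\le p^K$.*

*(a) If $r<1$ and $\alpha\ge0$ with $\alpha\ne r$, then $1+R(t,\lfloor p^\alpha\rfloor)\ge p^{\mathcal E(\alpha)-o(1)}$.*

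*(b) If $r>1$, there is $c>0$ such that $R(t,\Lambda)\ge cp$ for all $\Lambda\le t$ and all large $p$.*

The proof is in Appendix 2. For $r<1$, the two theorems give

$$\frac{\log\{1+R(t,\lfloor p^\alpha\rfloor)\}}{\log p}\longrightarrow\mathcal E(\alpha)\qquad(\alpha\neq r).$$

At delay $p^r$ the exponent falls from $r_1+r_2$ to $r_2$, so the entire location load disappears at once. The value load disappears gradually, between delays $p^r$ and $p$.

**Remark 1.** If $\sigma$ is known, Theorem 1 remains true when $\mathbf b(0)$ is unknown but $2p$ in-control observations with coefficient $\mathbf b(0)$ are available. This is shown at the end of Appendix 1.

# 4 Model Inference

The procedure revisits each short block of data $O(\log p)$ times. On each visit it converts an improved guess into a nearly independent Gaussian measurement of every coefficient. Section 4.1 describes one visit, Section 4.2 their schedule, and Section 4.3 the identification of changes.

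## 4.1 Converting a Block into Coordinatewise Measurements

Fix $0<\delta<1/20$ and split time into blocks of length $B=\lceil p^\delta\rceil$. The target in block $\ell$ is $\boldsymbol\beta_\ell=\mathbf b(\ell B)$. Split the block's $NB$ observations into a validation part $(\mathbf A^0,\mathbf y^0)$ with $m_0=\lceil\delta NB\rceil$ rows and a working part $(\mathbf A,\mathbf y)$ with $m=NB-m_0$ rows. For $i=1,\ldots,k$, define

$$v_i=m^4(1+\delta)^{k-i},\qquad g_i=\frac{m}{(1+2\delta)v_i},\qquad a_i=\sqrt{g_i-g_{i-1}},$$

where $g_0=0$ and $k=O(\log p)$ is the least integer with $v_1\ge2p$.

The $i$th visit to a block is a *call at level $i$*. It takes a guess $\hat{\mathbf b}_i\in[-1,1]^p$, intended to have squared error at most $v_i$. Below, $\boldsymbol\iota_i$ is the $i$th coordinate vector.

**Algorithm 1 (call at level $i$).**

1. Form the $i\times i$ matrix
$$\hat G_{ss'}=m_0^{-1}\langle\mathbf y^0-\mathbf A^0\hat{\mathbf b}_s,\ \mathbf y^0-\mathbf A^0\hat{\mathbf b}_{s'}\rangle+\tau_s1\{s=s'\}.$$
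Keep $\tau_1,\ldots,\tau_{i-1}$ from earlier calls, and choose $\tau_i\ge\delta v_i$ so that $m\mathbf 1^\top\hat{\mathbf G}^{-1}\mathbf 1=g_i$. If this is impossible, abort and report zero from then on.
2. Put $\mathbf c=\hat{\mathbf G}^{-1}\boldsymbol\iota_i/\{(\hat{\mathbf G}^{-1})_{ii}\}^{1/2}$.
3. Put $\mathbf z_i=\mathbf y-\mathbf A\hat{\mathbf b}_i+\sqrt{\tau_i}\,\boldsymbol\xi_i$, with a fresh $\boldsymbol\xi_i\sim N(\mathbf 0,\mathbf I_m)$. Let $\mathbf q_i$ be the normalized component of $\mathbf z_i$ orthogonal to $\mathbf z_1,\ldots,\mathbf z_{i-1}$.
4. Return $\mathbf Z=\operatorname{sign}(\mathbf 1^\top\mathbf c)\big(\mathbf A^\top\mathbf q_i+\sqrt m\sum_{s\le i}c_s\hat{\mathbf b}_s\big)$.

The output is approximately $a_i\boldsymbol\beta_\ell+N(\mathbf 0,\mathbf I_p)$. Since $\mathbf c$ is measured on the validation data, errors in earlier calls are not amplified.

## 4.2 Tuning the Schedule

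Put $H=\lceil p\log p/B\rceil$ and give each coordinate an independent uniform phase modulo $H$. A new *epoch* of that coordinate starts at each block whose index is congruent to its phase.

The *ideal experiment* concerns one path $f_\ell=b_j(\ell B)$. In it, a call at level $i$ on block $\ell$ returns $a_if_\ell+N(0,1)$ with independent noise. Calls at levels $1,\ldots,i$ together measure $f_\ell$ with precision (inverse variance) $g_i$. A *profile* $\gamma=(\gamma_\ell)_{\ell\ge1}$ lists the current precisions.

The *ideal estimator* of $f_\ell$ is its posterior mean given the measurements in its epoch, and given $f_0$ if the epoch contains block $0$. It is computed from $O(H^2)$ integrals by the usual forward-backward recursion (Barry and Hartigan 1992). Let $e_\ell(\gamma)$ be $p$ times its mean squared error, averaged over the phase. By Hoeffding's inequality, $p^3$ simulations give an estimate $\hat e_\ell(\gamma)$ within $1$ of $e_\ell(\gamma)$, outside a negligible event.

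**Algorithm 2.** All blocks start at level $0$. When block $L$ is complete, run stage $L$:

1. Find a block $\ell\le L$ at a level $i-1<k$ with $\hat e_\ell(\gamma)\le v_i/(1+4\delta)+1$. If there is none, end the stage.
2. Form a guess for $\boldsymbol\beta_\ell$ by applying the ideal estimator to each coordinate of the outputs obtained so far.
3. Make the call at level $i$, set $\gamma_\ell=g_i$, and return to step 1.

The estimate $\hat{\mathbf b}(t|T)$ is the latest guess for block $\lfloor t/B\rfloor$, or $\mathbf b(0)$ if $t<B$. Each block is called at most $k$ times, so the running time is polynomial. The order of the calls does not depend on the data.

## 4.3 Identifying the Change Points

**Corollary 3.** *In Theorem 1, take $\epsilon$ small and $w=\lceil p^{\mathcal E(\alpha)+2\epsilon}\rceil$. At a time $T\ge t+w+p^\alpha$, flag coordinate $j$ if $|\hat b_j(t+w|T)-\hat b_j(t|T)|>p^{-\epsilon/4}$. Outside a negligible event, the flagged set differs from $\{j:b_j(t+w)\ne b_j(t)\}$ in $o(w)$ elements, while the latter set has $(\chi\rho+o(1))w$ elements.*

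*Proof.* At most $4p^{\mathcal E(\alpha)+3\epsilon/2}=o(w)$ estimated increments are wrong by more than $p^{-\epsilon/4}$. Any other misclassified coordinate has a nonzero increment of size at most $2p^{-\epsilon/4}$. The number of these is binomial with mean $o(w)$, by Assumption 3. Chernoff bounds finish the proof. ∎

Thus almost every change is assigned to the correct channel after a delay of $p^{r+\epsilon}$, for any $\epsilon>0$.

# 5 Concluding Remarks

Neither sparse coefficients nor long segments are needed to learn a dynamic regression. The total load determines whether learning is possible, and its two components determine the price of a short delay.

Several questions remain. We treated the regression step of dynamic subspace learning with independent regressors, and the threshold for correlated or noisy regressors is open. The procedure needs a good initial value, and its guarantees are asymptotic; we make no claim about its performance at moderate $p$. We have not analyzed the fused LASSO in this regime, nor the critical cases $r=1$ and $\alpha=r$.

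# Appendices

Throughout, $p$ is large and $C,c>0$ denote constants that do not depend on $p$. A union of polynomially many negligible events is negligible. The facts (F1)–(F7) are listed in Appendix 4.

## Appendix 1: Proof of Theorem 1

Condition on the simulations, and assume that all their errors are at most $1$. The schedule is then deterministic. Number the calls $u=1,2,\ldots$. Call $u$ is on block $\ell_u$ at level $i_u$, and we write $a(u)=a_{i_u}$ and $v(u)=v_{i_u}$.

Let $S_\ell$ be the set of coordinates refreshed during block $\ell$. Let $\mathcal H_0$ be generated by the phases, the coefficient paths with their refresh times, the errors $\epsilon_i(t)$, and the design columns $S_\ell$ of each block $\ell$. Let $\Omega_0\in\mathcal H_0$ be the event that

- $|S_\ell|\le2\rho B$ for all $\ell$;
- each coordinate has at most $\log^2p$ refreshes per epoch;
- all errors and all design entries exposed in $\mathcal H_0$ are at most $\log p$ in absolute value.

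Its complement is negligible.

Fix a block and write $S=S_\ell$. Define

$$\mathbf h_s=(\boldsymbol\beta_\ell-\hat{\mathbf b}_s)_{S^c},\qquad\tilde{\mathbf h}_s=(\mathbf h_s,\sqrt{\tau_s}\,\boldsymbol\iota_s),\qquad\tilde{\mathbf A}=[\mathbf A_{S^c},\boldsymbol\xi_1,\ldots,\boldsymbol\xi_k].$$

Given $\mathcal H_0$, the call at level $i$ is determined by three successive queries: $\mathbf A^0_{S^c}\mathbf h_i$, then $\tilde{\mathbf A}\tilde{\mathbf h}_i$, then $\tilde{\mathbf A}^\top\mathbf q_i$. Let $\mathcal H_u$ contain everything exposed before the third query of call $u$.

**Lemma 4.** *Let call $u$ be at level $i$ on block $\ell$. Suppose that $\Omega_0$ holds, that no earlier call aborted, and that $\|\boldsymbol\beta_\ell-\hat{\mathbf b}_s\|^2\le v_s$ for $s\le i$. Outside a negligible event in $\mathcal H_u$, the call does not abort, $|Z_j|\le2\sqrt m\log p$ for $j\in S$, and*

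$$\mathbf Z_{S^c}\mid\mathcal H_u\sim N\big(a_i\boldsymbol\beta_{\ell,S^c}+\mathbf d,\ \mathbf I-\boldsymbol\Pi\big).$$

*Here $\boldsymbol\Pi\succeq0$ and*

$$\Pi_{jj}\le\frac Cm\sum_{s\le i}a_s^2h_{sj}^2,\qquad d_j^2\le C\,\Pi_{jj}\log^2p. \tag{2}$$

*Proof.* We have $\mathbf y^0-\mathbf A^0\hat{\mathbf b}_s=\mathbf A^0_{S^c}\mathbf h_s+\boldsymbol\omega^0_s$ and $\mathbf z_s=\tilde{\mathbf A}\tilde{\mathbf h}_s+\boldsymbol\omega_s$. The remainders involve only the errors and the columns $S$, so their norms are at most $Cm^{3/2}\log p$. The Gram matrix $\mathbf G$ of $\tilde{\mathbf h}_1,\ldots,\tilde{\mathbf h}_i$ satisfies $\mathbf G\succeq\operatorname{diag}(\tau_s)\succeq\delta m^4\mathbf I$. Hence, for all $\mathbf x$,

$$\Big\|\sum_s x_s\boldsymbol\omega_s\Big\|,\ \Big\|\sum_s x_s\boldsymbol\omega^0_s\Big\|\le(\mathbf x^\top\mathbf G\mathbf x)^{1/2}. \tag{3}$$

The matrix $\mathbf A^0_{S^c}$ is queried only from the right. By (F1), it maps the Gram–Schmidt basis of the $\mathbf h_s$ to independent standard Gaussian vectors. By (F2) and (3), outside a negligible event and for every choice of $\tau_i\ge\delta v_i$,

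$$(1-\varepsilon)\mathbf G\preceq\hat{\mathbf G}\preceq(1+\varepsilon)\mathbf G,\qquad\varepsilon=Cm^{-1/2}\log p. \tag{4}$$

At $\tau_i=\delta v_i$, Cauchy–Schwarz gives $m\mathbf 1^\top\hat{\mathbf G}^{-1}\mathbf 1\ge m/\hat G_{ii}\ge g_i$. As $\tau_i\to\infty$, the left side tends to $g_{i-1}$. So the required $\tau_i$ exists. By block inversion, $\hat{\mathbf G}^{-1}$ equals $\mathbf c\mathbf c^\top$ plus the previous inverse padded with zeros. Therefore $m(\mathbf 1^\top\mathbf c)^2=a_i^2$.

Let $E$ be the span of $\tilde{\mathbf h}_1,\ldots,\tilde{\mathbf h}_i$, let $\mathbf w$ be their last Gram–Schmidt vector, and put $\hat{\mathbf w}=\sum_s c_s\tilde{\mathbf h}_s$. We have $\mathbf c^\top\hat{\mathbf G}\mathbf c=1$, $\hat{\mathbf G}\mathbf c\propto\boldsymbol\iota_i$ and $c_i>0$. By (4), $\|\hat{\mathbf w}\|=1+O(\varepsilon)$, and the projection of $\hat{\mathbf w}$ on the earlier $\tilde{\mathbf h}_s$ has norm $O(\varepsilon)$. Thus $\|\hat{\mathbf w}-\mathbf w\|\le C\varepsilon$.

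Define $\mathbf M:E\to\mathbb R^m$ by $\mathbf M\tilde{\mathbf h}_s=\mathbf z_s$. By (3), $\|\mathbf M-\tilde{\mathbf A}|_E\|\le1$. Let $\mathbf P^\perp$ project off $\mathbf z_1,\ldots,\mathbf z_{i-1}$. The definition of $\mathbf q_i$ gives $\mathbf M^\top\mathbf q_i=\|\mathbf P^\perp\mathbf M\mathbf w\|\,\mathbf w$. By (F1), $\|\mathbf P^\perp\tilde{\mathbf A}\mathbf w\|^2$ is chi-squared with $m-i+1$ degrees of freedom. Outside a negligible event, therefore,

$$\tilde{\mathbf d}=\mathbf P_E\tilde{\mathbf A}^\top\mathbf q_i-\sqrt m\,\hat{\mathbf w}\in E\quad\text{satisfies}\quad\|\tilde{\mathbf d}\|\le C\log p.$$

Given $\mathcal H_u$, the remaining part of $\tilde{\mathbf A}^\top\mathbf q_i$ is standard Gaussian on $E^\perp$. On $S^c$ we have $\hat{\mathbf w}=\sum_s c_s(\boldsymbol\beta_\ell-\hat{\mathbf b}_s)$. This gives the stated law, with $\mathbf d=\pm\tilde{\mathbf d}_{S^c}$ and $\boldsymbol\Pi$ the $S^c$ corner of $\mathbf P_E$.

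Since $\mathbf G\succeq\operatorname{diag}(\tau_s)$, we have $\Pi_{jj}\le\sum_sh_{sj}^2/\tau_s$, and $1/\tau_s\le Ca_s^2/m$. Since $\tilde{\mathbf d}\in E$, we have $d_j^2\le\|\tilde{\mathbf d}\|^2\Pi_{jj}$. This proves (2). For $j\in S$, use $|\mathbf A_j^\top\mathbf q_i|\le\sqrt m\log p$ and $\|\mathbf c\|^2\le1/(\delta m^4)$. ∎

**Lemma 5.** *Outside a negligible event, no call aborts, and the guess at every call $u$ has squared error at most $v(u)$.*

*Proof.* Let $\Omega_u\in\mathcal H_u$ be the event that $\Omega_0$ holds and that, through call $u$:

- all guesses have the stated accuracy, and the exceptional events of Lemma 4 do not occur;
- for each coordinate and each of its epochs, the sum of $a(u')^2\times(\text{error of that coordinate at call }u')^2$ over calls $u'\le u$ in the epoch is at most $\sqrt m$.

*Auxiliary outputs.* Put $Z^\circ_{uj}=Z_{uj}$ if $\Omega_u$ holds and $j\notin S_{\ell_u}$. Otherwise put $Z^\circ_{uj}=a(u)\beta_{\ell_u,j}+\varepsilon_{uj}$, with a fresh standard normal $\varepsilon_{uj}$ that is included in the later $\sigma$-fields. Given $\mathcal H_u$, we always have

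$$\mathbf Z_u^\circ\sim N\big(a(u)\boldsymbol\beta_{\ell_u}+\mathbf d_u,\ \mathbf I-\boldsymbol\Pi_u\big),$$

where $\mathbf d_u$ and $\boldsymbol\Pi_u$ vanish on the replaced entries. By (2), the following bound holds surely in each epoch of coordinate $j$:

$$\sum_u\{(\boldsymbol\Pi_u)_{jj}+d_{uj}^2\}\le Ck\,m^{-1/2}\log^2p. \tag{5}$$

*Change of measure.* Put $q=\lceil\log^2p\rceil$ and $s=m^{1/10}$. Fix a block and a set $J$ of at most $q$ coordinates. Select the entries $Z^\circ_{uj}$ for which $j\in J$ and $\ell_u$ is in the same epoch of $j$ as the fixed block.

Let $\mathcal L$ be the product over calls of the ideal conditional density of the selected entries divided by their actual conditional density. Under $\mathrm P^*=\mathcal L\cdot\mathrm P$, the law of $\mathcal H_0$ is unchanged and the selected entries follow independent ideal experiments. Successive conditioning, (F3) and (5) give

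$$\mathrm E\mathcal L^{1-s}\le\exp(Cs^2qk\,m^{-1/2}\log^2p)\le2.$$

For $0\le F\le1$, Hölder's inequality now gives

$$\mathrm EF\le2(\mathrm E^*F)^{1-1/s}\le6(\mathrm E^*F+e^{-s}). \tag{6}$$

The last step follows by separating the cases $\mathrm E^*F\ge e^{-s}$ and $\mathrm E^*F<e^{-s}$.

*Concentration.* Let $\hat f_{uj}$ and $V_{uj}$ be the ideal posterior mean and variance of $\beta_{\ell_u,j}$, computed from the auxiliary outputs before call $u$. Put

$$Q_{uj}=(1+\delta)(\beta_{\ell_u,j}-\hat f_{uj})^2+\delta V_{uj}\in[0,5].$$

In the ideal experiment, the scheduling rule gives $p\,\mathrm E^*Q_{uj}=(1+2\delta)e_{\ell_u}(\gamma)\le(1-\delta)v(u)$. Expand the $q$th power of $\sum_jQ_{uj}$, apply (6) to each product, and use (F4). This yields

$$\mathrm E\Big(\sum_jQ_{uj}\Big)^q\le6\{(1-\delta)v(u)+5q\}^q+6(5p)^qe^{-s}.$$

Apply Markov's inequality to this bound, and apply (6) with $|J|=1$ to Lemma 8 of Appendix 3. Outside a negligible event, for all calls, coordinates and epochs,

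$$\sum_jQ_{uj}\le(1-\delta/2)v(u),\qquad\sum_{u\text{ in the epoch}}a(u)^2Q_{uj}\le\sqrt m/4. \tag{7}$$

*Induction.* Assume (7), $\Omega_0$, that all $|\varepsilon_{uj}|\le\log p$, and that no exceptional event of Lemma 4 occurs. Suppose $\Omega_{u-1}$ holds. In one epoch of coordinate $j$, the earlier real and auxiliary outputs differ in at most $k\log^2p$ entries, each by at most $4\sqrt m\log p$. Since $a_i\le m^{-3/2}$, the two log-likelihoods, normalized to vanish at the zero path, differ by at most $m^{-1/2}$ on every path.

The two posteriors therefore have density ratio $1+O(m^{-1/2})$. So the real guess differs from $\hat f_{uj}$ by at most $C(V_{uj}/m)^{1/2}$, and its squared error in coordinate $j$ is at most $Q_{uj}$. By (7), $\Omega_u$ holds. ∎

It remains to show that the schedule reaches high levels.

**Lemma 6.** *At the end of stage $L$, let block $\ell\le L$ be at level $i(\ell)$, and put $x_\ell=\log v_{i(\ell)}/\log p$. Then $x_\ell\le r+15\delta$. Moreover, fix $\alpha'\in(r+15\delta,1)$ and an integer $J$, and put $D=\lceil p^{\alpha'}/B\rceil$. If $\ell+JD\le L$, then*

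$$x_\ell\le r^J+\frac{r_2(1-\alpha')+15\delta}{1-r}.$$

*Proof.* Modify the scalar path by forcing a refresh at the start of each epoch. Then $e_\ell(\gamma)/p$ is the minimum mean squared error of $f_\ell$ given the phase, $f_0$ and all measurements. Together with its position in the epoch, the modified path is a stationary Markov chain. Its refresh probability per block is $\bar\lambda=(1+o(1))\rho B/p$.

Revealing $f_s$ and using stationarity gives

$$e_{\ell+s}(\gamma')\ge e_\ell(\gamma)\quad\text{if }\gamma'_{\ell'+s}\le\gamma_{\ell'}\text{ for all }\ell'\ge1. \tag{8}$$

Using the estimate of $f_\ell$ for $f_{\ell+1}$ gives

$$\sqrt{e_{\ell+1}}\le\sqrt{e_\ell}+C\sqrt B,\qquad e_0=0. \tag{9}$$

*The stalled profile.* For $\ell\le L$, let $(\Phi\gamma)_\ell=g_i$, where $i$ is the largest level with $e_\ell(\gamma)\le v_i/(1+4\delta)$. Level $1$ always qualifies. Put $(\Phi\gamma)_\ell=0$ for $\ell>L$.

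The map $\Phi$ is monotone. By (8), it preserves the property of being nonincreasing in $\ell$. Its iterates from zero therefore increase to a nonincreasing fixed point. The algorithm's final profile $\gamma^{\rm alg}$ satisfies $\Phi\gamma^{\rm alg}\le\gamma^{\rm alg}$, so it dominates this fixed point. It suffices to prove the lemma for the fixed point, which we now call $\gamma$.

By (9) and $v_k=m^4$, block $1$ is at level $k$, and the levels of consecutive blocks up to $L$ drop by at most one. A block at level $i<k$ has $e_\ell>v_{i+1}/(1+4\delta)$. So a drop from such a level has $(\gamma_\ell-\gamma_{\ell+1})e_\ell\ge\delta(1-8\delta)m$. Since $\delta(k-i)\ge\log(v_i/v_k)$, for every $\ell_0\le L$,

$$\Sigma:=\sum_{\ell<\ell_0}(\gamma_\ell-\gamma_{\ell+1})e_\ell(\gamma)\ge(1-8\delta)m\Big\{\log\frac{v_{i(\ell_0)}}{v_k}-1\Big\}\ge NB(x_{\ell_0}-14\delta)\log p. \tag{10}$$

*Information in a profile.* For a finite sequence $w$ of precisions in $[0,g_k]$, let $\mathcal I(w)$ be $p$ times the mutual information between the path and its measurements, given $f_0$ and the phase. Write $ww'$ for concatenation. The chain rule and the Markov property give

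$$\mathcal I(ww')\ge\mathcal I(w)+\mathcal I(w'). \tag{11}$$

They also give $\mathcal I(g_kw)-\mathcal I(w)=p\,I(f_1;\text{measurements}\mid f_0,\text{phase})$.

To bound this quantity, record whether the first step makes no change, changes to a specified atom, or changes to a non-atom. This record has entropy at most $\chi\bar\lambda\log p+C\bar\lambda$. The last case has probability $\nu\bar\lambda$. In that case, given the later refreshes, $f_1$ is measured with precision at most $Hg_k\le p-1$, which yields at most $\frac12\log p$ nats. Hence

$$\mathcal I(g_kw)-\mathcal I(w)\le\mathcal R:=\tfrac12NB(r+o(1))\log p. \tag{12}$$

*Shifting.* Put $w_1=(\gamma_1,\ldots,\gamma_{\ell_0})$ and $w_2=(\gamma_{\ell_0+1},\ldots,\gamma_{\ell_0+D})$, for any $D\ge1$. For $0\le s\le D$, let $\gamma^{(s)}$ consist of $s$ copies of $g_k$, then $w_1$, then the last $D-s$ entries of $w_2$. These profiles increase with $s$.

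In passing from $s-1$ to $s$, the precision at block $\ell+s$ rises by $\gamma_\ell-\gamma_{\ell+1}$ for each $1\le\ell<\ell_0$. By (8), $e_{\ell+s}(\gamma^{(s)})\ge e_\ell(\gamma)$. So (F5) shows that each step increases $\mathcal I$ by at least $\Sigma/2$. Using (11) and (12),

$$D\Sigma/2\le\mathcal I(\gamma^{(D)})-\mathcal I(w_1w_2)\le D\mathcal R-\mathcal I(w_2). \tag{13}$$

Since $\mathcal I(w_2)\ge0$, (10) and (13) give $x_{\ell_0}\le r+15\delta$.

Now take $D$ as in the statement, with $\ell_0+D\le L$. Every entry of $w_2$ is at least $\gamma_{\ell_0+D}$, and $x_{\ell_0+D}\le r+15\delta<\alpha'$. Inserting Lemma 9 of Appendix 3 into (13) gives

$$\begin{aligned}x_{\ell_0}&\le r-r_1(1-x_{\ell_0+D})-r_2(\alpha'-x_{\ell_0+D})+15\delta\\&=r\,x_{\ell_0+D}+r_2(1-\alpha')+15\delta.\end{aligned}$$

Iterating this inequality $J$ times finishes the proof. ∎

*Completion of the proof.* Put $\ell=\lfloor t/B\rfloor$ and $L=\lfloor T/B\rfloor$. By Lemma 5 and $\Omega_0$, the error is at most $2v_{i(\ell)}+16\rho B$, with the first term absent if $\ell=0$. In Lemma 6, choose $\alpha'$ slightly below $\min(\alpha,1)$, then $J$ large and $\delta$ small. If $T-t\ge\lfloor p^\alpha\rfloor$, then $\ell+JD\le L$ for large $p$. Both bounds follow. ∎

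*Proof of Remark 1.* By (F2), outside a negligible event, the least squares estimate from $2p$ observations has covariance at most $12\sigma^2\mathbf I/p$. Add Gaussian noise to make the covariance exactly this matrix, and draw $\tilde{\mathbf b}(0)$ from the resulting coordinatewise posterior. Its entries are i.i.d. with law $\mu$. Outside a negligible event, $\|\tilde{\mathbf b}(0)-\mathbf b(0)\|_\infty\le Cp^{-1/2}\log p$; include this condition in $\Omega_0$.

Run the procedure from $\tilde{\mathbf b}(0)$. In Lemma 5, define the ideal outputs and $Q_{uj}$ from the path that starts at $\tilde{\mathbf b}(0)$ and shares the refreshes of $\mathbf b$. The resulting extra drift has squared norm at most $CHg_k\log^2p/p\le m^{-3}$ per coordinate and epoch, so (5) is preserved. The slack in (7) absorbs the difference between the two paths. ∎

## Appendix 2: Proof of Theorem 2

The main step bounds the probability that two independent paths stay close.

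**Lemma 7.** *Fix $0<\zeta<Nr/2$ and let $p\log p\le n\le p^K$. There is a set $\mathcal T$ of paths on $\{0,\ldots,n\}$, with negligible complement, that has the following property. Draw $\mathbf b$ from its law conditioned on $\mathcal T$, and let $\mathbf b'$ be a conditionally independent copy given $\mathbf b(0)$. With $\Delta_t=\|\mathbf b(t)-\mathbf b'(t)\|^2$,*

$$\mathrm E\prod_{t=1}^n\Big(\frac p{1+\Delta_t}\Big)^\zeta\le e^{Cn}.$$

*Proof.* Choose $0<\rho_1<\chi\rho$ and $0\le\rho_2<\nu\rho$ (or $\rho_2=0$ if $\nu=0$) with $\rho_1+\rho_2/2>\zeta$. Take $\theta,\kappa>0$ small, with $(1-\theta)^3(\rho_1+\rho_2/2)\ge\zeta$. Put $w=\lfloor\theta p\rfloor$ and $x_0=\lceil\log^2p\rceil$. Define $\mathcal T$ by the following conditions on every interval $(t,t+x]\subset(0,n]$ with $x\ge x_0$:

- (T1) There are at most $2\rho x$ changes in the interval.
- (T2) If $x\le w$, at least $\rho_1x$ coordinates have $|b_j(t+x)-b_j(t)|\ge\kappa$.
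- (T3) If $x=w$, at least $\rho_2w$ coordinates change in the interval and end at a non-atom.

For small $\theta$ and $\kappa$, Chernoff bounds show that $\mathcal T^c$ is negligible.

Fix $\mathbf b'\in\mathcal T$. Let $d_j(t)$ be one plus the distance from $t$ to the nearest change of $b_j'$, capped at $w$. Give a refresh of $b_j$ at time $t$ to the value $U$ the weight $\{w/d_j(t)\}\varphi$. Here $\varphi=1$ if $U$ is an atom, and otherwise

$$\varphi=\prod_{t\le u<t+w,\ u\le n}\big(2/|U-b_j'(u)|\big)^{1/w}.$$

All these factors are at least $1$. Let $\Psi$ be the product of the weights of all refreshes of $\mathbf b$.

The bounded density and the AM–GM inequality give $\mathrm E\varphi^{1-\theta}\le C$. By (T1) for $\mathbf b'$, we have $\sum_{j,t}\{w/d_j(t)\}^{1-\theta}\le Cnp$. The refreshes are independent, so under the unconditioned law,

$$\mathrm E[\Psi^{1-\theta}\mid\mathbf b(0)]\le\prod_{j,t}\Big[1+\frac{C\rho}p\Big\{\frac w{d_j(t)}\Big\}^{1-\theta}\Big]\le e^{Cn}. \tag{14}$$

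We now bound $\Psi$ from below for $\mathbf b\in\mathcal T$. Write $l_t=\log^+\{p/(1+\Delta_t)\}$.

*Values.* For each $u\ge w$, (T3) supplies $M=\lceil\rho_2w\rceil$ coordinates whose last refresh contributes the factor $(2/|b_j(u)-b'_j(u)|)^{1/w}$. By AM–GM, the logarithms of these factors sum to at least $(M/2w)\log^+(4M/\Delta_u)$. Hence

$$\sum_{\rm refreshes}\log\varphi\ge\frac{\rho_2}2\sum_{u\ge w}l_u-Cn. \tag{15}$$

*Locations.* Let $n_x$ count the changes of $\mathbf b$ with $d_j(t)\le x$. Then

$$\sum_{\rm refreshes}\log\frac w{d_j(t)}\ge\sum_{x=x_0}^{w-1}\frac{n_x}{x+1}.$$

Put $\theta'=\theta\rho_1\kappa^2/4$, and suppose that $\Delta_t,\Delta_{t+x}\le\theta'x$. Among the coordinates in (T2), at most $2(\Delta_t+\Delta_{t+x})/\kappa^2\le\theta\rho_1x$ have $b'_j$ constant on $[t,t+x]$. Each of the others has a change counted by $n_x$. A change belongs to at most $x$ intervals of length $x$, so

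$$n_x\ge(1-\theta)\rho_1\,\#\{1\le t\le n-w:\ \Delta_t,\Delta_{t+x}\le\theta'x\}.$$

By (T1), $\Delta_{t+x}\le\Delta_t+16\rho x$. Therefore

$$1\{\Delta_t,\Delta_{t+x}\le\theta'x\}\ge1\{\Delta_t\le\theta'x\}-1\{\theta'x<\Delta_{t+x}\le(\theta'+16\rho)x\}.$$

Sum this with weights $1/(x+1)$. For each $t$, the first indicator contributes at least $\log\{p/(x_0+\Delta_t)\}-C$, which is at least $(1-\theta)l_t-C'$. For each fixed value of $t+x$, the second indicator contributes at most $C$. Hence

$$\sum_{\rm refreshes}\log\frac w{d_j(t)}\ge(1-\theta)^2\rho_1\sum_{t\le n-w}l_t-Cn. \tag{16}$$

The times omitted in (15) and (16) contribute at most $Cp\log p\le Cn$. Thus $\Psi^{1-\theta}\ge\exp(\zeta\sum_tl_t-Cn)$ on $\mathcal T$.

Now apply (14). Conditioning on $\mathcal T$ multiplies the bound by $1/\mathrm P(\mathcal T\mid\mathbf b(0))$. The mean of this factor under the conditioned law is at most $1/\mathrm P(\mathcal T)\le2$. ∎

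*An entropy inequality.* Work under the prior conditioned on $\mathcal T$, with data through time $n$. Let $\pi(\mathbf Y)$ be the density of the responses given the design and $\mathbf b(0)$, and put $h^\dagger=-\mathrm E\log\pi(\mathbf Y)$.

Let $\mathbf b,\mathbf b'$ be two independent posterior draws. Relative to the independent pair of Lemma 7, the triple $(\mathbf b,\mathbf b',\mathbf Y)$ has density $\pi(\mathbf Y|\mathbf b)\pi(\mathbf Y|\mathbf b')/\pi(\mathbf Y)$. For a function $F(\mathbf b,\mathbf b')$, Jensen's inequality and integration over $\mathbf Y$ and the Gaussian design give

$$\mathrm EF-h^\dagger\le\log\mathrm E[e^F\pi(\mathbf Y)]\le Cn+\log\mathrm E_{\rm ind}\Big[e^F\prod_{t=1}^n(1+\Delta_t)^{-N/2}\Big]. \tag{17}$$

We also use that $R(s,\Lambda)$ is nondecreasing in $s$. This follows by revealing $\mathbf b(t-s)$ when estimating $\mathbf b(t)$, and using stationarity.

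*Part (b).* Take $n=2t$ and $F=\zeta_0\sum_s\log\{p/(1+\Delta_s)\}$, where $0<\zeta_0<N(r-1)/2$. Each response has variance at most $\sigma^2+p$, so $h^\dagger\le\frac12nN\log p+Cn$. Lemma 7 with $\zeta=N/2+\zeta_0$ and (17) give $\mathrm EF\le Cn$.

For posterior draws, $\mathrm E\Delta_s$ is twice the Bayes risk under the conditioned prior, and so is at most $4R(s,n-s)$. By Jensen's inequality,

$$\sum_{s=1}^n\log\{1+4R(s,n-s)\}\ge n(\log p-C).$$

Every risk is at most $p$, and $R(s,n-s)\le R(t,t)$ for $s\le t$. Hence $R(t,t)\ge cp$, and shorter delays cannot do better.

*Part (a).* Take $n=t$ and $F=0$ in (17), and let $\zeta$ approach $Nr/2<N/2$. Let $h$ be the entropy of the responses given the design and $\mathbf b(0)$, under the original prior. Conditioning reduces entropy, and the entropy on $\mathcal T^c$ is at least that of the noise. Thus

$$h\ge\tfrac12nN(r-o(1))\log p. \tag{18}$$

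Put $\Lambda=\lfloor p^\alpha\rfloor$ and $v=1+R(t,\Lambda)$.

Suppose first that $\alpha<r$. Use the estimate of $\mathbf b(s-\Lambda-1)$, or $\mathbf b(0)$ for small $s$, to predict $\mathbf b(s)$ from the data before time $s$. Its risk is at most $C(v+\Lambda)$. The chain rule and the Gaussian entropy bound give $h\le\frac12nN\log\{C(v+\Lambda)\}$. By (18), $v\ge p^{r-o(1)}$.

If $\alpha\ge1$, there is nothing to prove. Suppose then that $r<\alpha<1$, and that $v\le p^x$ along a subsequence for some fixed $x\in(0,\alpha)$. Put $u=\lceil p^x\rceil$ and $M=\lceil\Lambda\log p\rceil$, and divide time into windows $(T,T+M]$.

For each window, sample the path from time $(T-\Lambda)_+$ to $T+M$ on a grid of spacing $u$. Record every value that differs from the preceding grid value. Atoms are recorded exactly, and other values are rounded to a multiple of $\sqrt{u/M}$. Per coordinate and grid step, a value is recorded with probability at most $\chi\rho u/p$, and a non-atom with probability at most $\nu\rho u/p$. So the record has entropy at most

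$$\tfrac12MN\{r_1(1-x)+r_2(\alpha-x)+o(1)\}\log p.$$

The data through time $T$ estimate $\mathbf b((T-\Lambda)_+)$ with risk at most $v$. Updating this estimate with the record predicts every $\mathbf b(s)$ in the window with risk at most $Cu$. Indeed, rounding contributes $O(M\cdot u/M)$, and changes since the last grid point contribute $O(u)$.

The design in the window is independent of the path and of this predictor. Given the record and the past, the window's responses therefore have entropy at most $\frac12MN\log(Cu)$. Summing over windows and comparing with (18) gives

$$r\le x+r_1(1-x)+r_2(\alpha-x).$$

This says that $x\ge r_2(1-\alpha)/(1-r)=\mathcal E(\alpha)$. Since $\mathcal E(\alpha)<\alpha$, part (a) follows. ∎

## Appendix 3: Other Useful Results

**Lemma 8.** *In the ideal experiment, $\sum_ua(u)^2Q_u\le\sqrt m/4$ outside a negligible event, where the sum is over the calls in one epoch.*

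*Proof.* Put $S_1=\sum_ua(u)^2(f_{\ell_u}-\hat f_u)^2$ and $S_2=\sum_ua(u)^2V_u$. Let $\mathcal M$ be the prior average, over paths $f'$ on the epoch, of the likelihood ratio of $f'$ to the true path $f$. If the epoch contains block $0$, the prior is conditioned on $f_0$.

The ratio $\mathcal M$ is the product over calls of the predictive density divided by the true density. After centering, these are a mixture of normals with mean $a(u)(\hat f_u-f_{\ell_u})$ and second moment at most $5$, and the standard normal. For two such densities $\pi_1,\pi_0$ with Hellinger affinity $A$, Cauchy–Schwarz gives

$$\Big\{\int z(\pi_1-\pi_0)\Big\}^2\le\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\int z^2(\sqrt{\pi_1}+\sqrt{\pi_0})^2\le24(1-A).$$

Successive conditioning therefore gives $\mathrm E[\sqrt{\mathcal M}\,e^{S_1/24}]\le1$.

Round the path values to a grid of mesh $p^{-3}$. There are at most $e^{C\log^3p}$ rounded paths with at most $\log^2p$ changes. So, outside a negligible event, the paths with the same rounding as $f$ have prior mass at least $e^{-2C\log^3p}$. On these paths the log-likelihood ratio is at least $-1$, provided all noises are at most $\log p$ in absolute value.

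It follows that $S_1\le\log^4p$ outside a negligible event. We always have $S_1\le4Hg_k\le p$. Hence $\|S_1\|_q\le2\log^4p$ for $q=c\log p$ with $c$ small. By (F6), $\|S_2\|_q\le2q\log^4p$. Markov's inequality finishes the proof. ∎

**Lemma 9.** *Fix $\alpha'\in(\delta,1)$ and put $D=\lceil p^{\alpha'}/B\rceil$. Let $v_i=p^x$, with $\alpha'-x$ bounded below by a positive constant. For the sequence $w$ of $D$ copies of $g_i$,*

$$\mathcal I(w)\ge\tfrac12NBD\{r_1(1-x)+r_2(\alpha'-x)-o(1)\}\log p.$$

*Proof.* With probability $1-o(1)$, the phase forces no refresh in these blocks. Condition on such a phase. The refresh probability per block is $\lambda=(1+o(1))\rho B/p$, and $\lambda D\to0$. Put $g=g_i\asymp Bp^{-x}$ and $\theta=1/\log p$.

Let $\mathcal A$ be the event that $f$ has exactly one refresh, at a block $\tau\in[\theta D,(1-\theta)D]$, to a value $U$ with $|U-f_0|\ge\theta$. Let $\mathcal A'\subset\mathcal A$ require also that $U$ be at distance at least $\theta$ from every atom. Their probabilities are $(\chi+o(1))\lambda D$ and $(\nu+o(1))\lambda D$.

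Apply (F7) conditionally on $f_0$. Its integrand is nonnegative, and

$$\mathrm E_{f'}e^{-g\|f-f'\|^2/8}\le p^{-3}+\mathrm P_{f'}\big(g\|f-f'\|^2\le24\log p\big).$$

For $f\in\mathcal A$, the last event forces $f'$ to have a refresh within $d=\lceil100\log p/(g\theta^2)\rceil$ blocks of $\tau$. Otherwise $f'$ is constant there, and differs from $f$ by at least $\theta/2$ on one side. This has probability at most $C\lambda d=p^{x-1+o(1)}$.

For $f\in\mathcal A'$, the event also forces $f'$ to come within

$$\eta=\{24\log p/(g\lfloor\theta D\rfloor)\}^{1/2}=p^{(x-\alpha')/2+o(1)}<\theta$$

of $U$ in one of the last $\lfloor\theta D\rfloor$ blocks. This value must come from a refresh, and each refresh produces such a value with probability at most $C\eta$. A union bound over the two refreshes, which may coincide, bounds the probability by $C\lambda d\,\eta(1+\lambda D)$.

The information is thus at least

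$$\lambda D\{\chi(1-x)+\nu(\alpha'-x)/2-o(1)\}\log p.$$

Multiplying by $p$ gives the claim. ∎

## Appendix 4: Standard Facts in Probability

**(F1)** Suppose independent standard Gaussian matrices are queried by adaptively chosen matrix-vector products. Given the answers, each matrix is a known matrix plus $\mathbf P_Q^\perp\mathbf A^{\rm new}\mathbf P_E^\perp$. Here $E$ and $Q$ span its right and left queries, and the matrices $\mathbf A^{\rm new}$ are independent and standard Gaussian (Bolthausen 2014; Bayati and Montanari 2011).

**(F2)** For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001).

**(F3)** Let $\pi_1$ and $\pi_0$ be the densities of $N(\mathbf d,\mathbf I-\boldsymbol\Pi)$ and $N(\mathbf 0,\mathbf I)$, with $0\preceq\boldsymbol\Pi\preceq\mathbf I/2$. For $s\ge1$, diagonalization and direct integration give

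$$\int\pi_1^s\pi_0^{1-s}\le\exp(s\operatorname{tr}\boldsymbol\Pi+s^2\|\mathbf d\|^2).$$

**(F4)** For independent $Q_j\in[0,5]$ and an integer $q\ge1$, $\mathrm E(\sum_jQ_j)^q\le(\sum_j\mathrm EQ_j+5q)^q$. In the expansion, each successive index is either new or repeats one of fewer than $q$ earlier indices.

**(F5)** Suppose the coordinates $f_\ell$ of a bounded random vector are measured in independent Gaussian noise with precisions $\gamma_\ell$. Then $\partial I/\partial\gamma_\ell=\frac12\operatorname{mmse}_\ell(\gamma)$ (Guo, Shamai and Verdú 2005). Consequently, for $\gamma'\ge\gamma$,

$$I(\gamma')-I(\gamma)\ge\tfrac12\sum_\ell(\gamma'_\ell-\gamma_\ell)\operatorname{mmse}_\ell(\gamma').$$

**(F6)** For nonnegative $X_u$, a filtration $(\mathcal F_u)$ and $q\ge1$, $\|\sum_u\mathrm E[X_u|\mathcal F_u]\|_q\le q\|\sum_uX_u\|_q$. This is the dual form of Doob's maximal inequality.

**(F7)** If $Z=f+N(\mathbf 0,\mathbf I/g)$ and $f'$ is an independent copy of $f$, then $I(f;Z)\ge-\mathrm E_f\log\mathrm E_{f'}e^{-g\|f-f'\|^2/8}$ (Haussler and Opper 1997).
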